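\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bc}{\mathbf{c}}

\title{A Normalization-Free Approximate Core for Public Goods\\ under Matroid and Matching Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fair selection of indivisible public goods for agents with additive utilities, when the chosen set must be independent in a matroid, a matching in a graph, or independent in two matroids. Known approximations to the core under such constraints measure their additive error in units of an agent's most valuable good. A single very valuable good can therefore make them vacuous. We ask whether the error can instead be charged to the goods that a coalition proposes. In the \emph{trimmed core}, each member of a coalition holding a fraction $s$ of the agents discards her $\alpha/s$ favorite goods from the proposal. She then compares $s$ times the value of the rest with $1+\delta$ times her current utility.

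For every fixed $\delta\in(0,1]$, we compute a trimmed core outcome in expected polynomial time, with $\alpha=\tilde O(\delta^{-2})$ for a matroid and $\alpha=\tilde O(\delta^{-3})$ in the other two settings. These bounds do not depend on the instance. As a consequence, the constant-factor stability theorem for committees with ranked ballots extends to all three settings. Proofs of that theorem keep seats in reserve for unlucky voters, which these constraints do not allow. Our main tool replaces the reserve by a coupling. It merges a tree of adaptively chosen feasible sets into one feasible set, while each of them sees its losses as independent noise.
\end{abstract}

\section{Introduction}

A town that settles many questions at once chooses a single outcome for all of its residents. Fain, Munagala, and Shah~\cite{FMS} proposed to judge this outcome by the \emph{core}: no group should prefer another outcome, once its utility there is scaled down by its share of the population. The core can be empty, but they showed that under matroid constraints an additive error of $2$ is always enough. The unit of this error is the largest utility that the agent has for a single good.

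An example shows how much depends on this unit. Suppose that the town holds one hundred equally important referendums, and two camps of equal size disagree on all of them. An error of $2$ guarantees each camp at least $48$ wins. Now add one more question, the site of a new hospital. There are many possible sites, and each resident would rather have the hospital nearby than win every referendum. The hospital becomes the unit, and no outcome is worth more than two units to anyone. The same guarantee now accepts an outcome in which one camp wins all one hundred referendums.

Nothing about the referendums has changed, and the losing camp has the same complaint as before. We look for a guarantee that still recognizes this complaint.

\subsection{Public Goods Model}

We use the model of~\cite{FMS}, without normalizing the utilities. There is a set $N=[n]$ of agents and a set $W$ of $m$ elements. Agent $i$ has utility $u_{ij}\ge0$ for element $j$, and utility $u_i(\bc)=\sum_{j\in\bc}u_{ij}$ for an outcome $\bc\subseteq W$. The family $\F$ of feasible outcomes has one of three types.

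\paragraph{Matroid Constraints.} Here $\F$ consists of the independent sets of a matroid, given by an independence oracle. This includes committee elections and \emph{public decision making}~\cite{CFS}, where one alternative is chosen for each issue. Our guarantees are preserved when elements are added to the outcome, so one may insist on a basis.

\paragraph{Matching Constraints.} Here $W$ is the edge set of a graph, and $\F$ consists of its matchings.

\paragraph{Two Matroids.} Here $\F$ consists of the common independent sets of two matroids on $W$.

\medskip
We identify sets with their indicator vectors, and write $\PP$ for the convex hull of $\F$.

\subsection{Prior Work: The Approximate Core}

Write $s=|S|/n$ for the share of a coalition $S$. An outcome $\bc$ is a \emph{$(\delta,\alpha)$-core outcome}~\cite{FMS} if there are no $S\subseteq N$ and $\bc'\in\F$ with
\begin{equation}\label{eq:old}
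s\cdot\Big(u_i(\bc')-\frac{\alpha}{s}\cdot\max_{j\in W}u_{ij}\Big)\ \ge\ (1+\delta)\,u_i(\bc)\qquad\text{for all } i\in S,
\end{equation}
where some inequality is strict. Fain et al.\ prove that a $(0,2)$-core outcome exists for matroids, and a $(\delta,8+6/\delta)$-core outcome for matchings.

We have arranged~\eqref{eq:old} to show what a deviating agent gives up: $\alpha/s$ \emph{copies of her best element}. That element may be far better than all others, and it need not occur in $\bc$ or $\bc'$. Some sacrifice is necessary, since a purely multiplicative approximation is impossible~\cite{FMS}. This suggests the following question.

\begin{quote}
\emph{Is it enough that each deviating agent gives up her $O(1/s)$ best elements of the proposal itself?}
\end{quote}

\subsection{Trimmed Core Outcomes}

For $y\in\R^W_{\ge0}$ and $a\ge0$, define the \emph{trimmed utility}
\[
u_i^{[a]}(y)=\min\Big\{\textstyle\sum_j u_{ij}z_j\ :\ 0\le z\le y,\ \ \sum_j (y_j-z_j)\le a\Big\}.
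\]
For a set and an integer $a$, this is the value that remains after removing the $a$ best elements. Note that $u_i^{[a]}(sy)=s\cdot u_i^{[a/s]}(y)$.

\begin{definition}\label{def:trim}
An outcome $\bc\in\F$ is a \textbf{trimmed $(\delta,\alpha)$-core outcome} if there are no nonempty $S\subseteq N$ and $\bc'\in\F$ such that, with $s=|S|/n$,
\[
s\cdot u_i^{[\alpha/s]}(\bc')>(1+\delta)\,u_i(\bc)\qquad\text{for all } i\in S.
\]
\end{definition}

Such an outcome is a $(\delta,\alpha')$-core outcome for every $\alpha'>\alpha$, provided that each agent values some element. The converse fails. In the example above, the trimmed core guarantees a camp $(50-\alpha)/(1+\delta)$ wins, up to its few members who get the hospital, however valuable the hospital is.

\subsection{Our Results}

We answer the question affirmatively, with an arbitrarily small multiplicative loss.

\begin{theorem}\label{thm:matroid}
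Under matroid constraints, for every fixed $\delta\in(0,1]$, a trimmed $(\delta,\alpha)$-core outcome with $\alpha=O\big(\delta^{-2}\log\frac2\delta\big)$ exists and can be computed in expected polynomial time.
\end{theorem}

\begin{theorem}\label{thm:matching}
Under matching constraints or two matroids, the same holds with $\alpha=O\big(\delta^{-3}\log\frac2\delta\big)$.
\end{theorem}

The value of $\alpha$ is independent of $n$, $m$, the constraints, and the range of the utilities. No $\alpha<2$ is possible for matroids, whatever $\delta$ is (Lemma~\ref{lem:lower}). Our proofs need $\delta>0$, so Theorem~\ref{thm:matroid} does not subsume the $(0,2)$ guarantee of~\cite{FMS}.

Removing the normalization also gives a guarantee that involves no approximation of utilities. Let $d_i(\bc',\bc)$ be the largest number of pairwise disjoint subsets of $\bc'$, each of which agent $i$ strictly prefers to $\bc$.

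\begin{theorem}\label{thm:ordinal}
There is an absolute constant $C$ such that, for additive utilities and each of the three types of constraints, one can compute in expected polynomial time an outcome $\bc\in\F$ with
\[
\frac1n\sum_{i\in N}d_i(\bc',\bc)\le C\qquad\text{for every }\bc'\in\F.
\]
\end{theorem}

In particular, no coalition has a proposal that each member can split into more than $C/s$ bundles, all better than $\bc$. This is a maximin share guarantee for coalitions.

The theorem also applies to ranked ballots, by giving an agent utility $2^{-r}$ for her $r$th element. It then says that \emph{every feasible set contains, on average over the voters, at most $C$ elements that the voter ranks above all of $\bc$.} For the uniform matroid of rank $k$ on $k$ copies of each candidate, this is the theorem of Jiang, Munagala, and Wang~\cite{JMW} that some committee of size $k$ loses to no candidate among more than $O(n/k)$ voters. Our constant is much larger than theirs. To our knowledge, however, no constant was known even for public decision making.

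\subsection{Related Work}

\paragraph{Approximate Core with Cardinal Utilities.} Later work has mostly kept the unit of~\cite{FMS}. Munagala, Shen, Wang, and Wang~\cite{MSWW} let an agent add any one candidate to the outcome. Mavrov, Munagala, and Shen~\cite{MMS} handle arbitrary constraints through a different notion, the restrained core. They compare deviations with $u_i(\bc)+1$, where no element is worth more than $1$. Becker, Greger, and Peters~\cite{BGP} recently proved that the core of approval-based committee elections is nonempty. Skowron~\cite{Skowron} extended this to additive utilities and one budget, with error $1$ for utilities in $[0,1]$. The idea of charging the error to a project of the proposal appears in Peters, Pierczy\'nski, and Skowron~\cite{PPS}, who obtain a logarithmic factor under one budget.

\paragraph{Stability on Endowments.} The closest work needs no normalization, and instead shrinks the budget of a deviating coalition. Building on stable lotteries~\cite{CJMW}, Jiang et al.~\cite{JMW} achieve a factor of $32$ for monotone preferences, which Song and Nguyen~\cite{SN} improve to $6.24$. For ranked ballots the factor has fallen to about $4.91$~\cite{CLRVW,SNL,CRW}. These proofs serve most voters with part of the budget and recurse on the rest. We borrow this recursion. The results themselves concern budgets: as noted in~\cite{MMS}, scaling down constraints of unit capacity leaves a coalition nothing to choose.

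\paragraph{Individual Shares.} For a single agent, Definition~\ref{def:trim} is a relaxed form of the round robin share~\cite{CFS}, and Theorem~\ref{thm:ordinal} is in the spirit of Budish's ordinal relaxation of the maximin share~\cite{Budish}. The utility caps in Section~\ref{sec:frac} follow the truncated proportional share of Babaioff, Ezra, and Feige~\cite{BEF}.

\section{Prelude: Welfare Objectives and Prices}

\subsection{Smooth Nash Welfare and Its Variants}

The matroid and matching results of~\cite{FMS} come from the objective $\sum_i\ln(\ell+u_i(\bc))$ on normalized utilities. No objective of this kind gives our guarantee. The following instance adapts their Example~1.

\begin{lemma}\label{lem:welfare}
Let $\phi:(0,\infty)\to\R$ be strictly increasing, and let $\delta,\alpha\ge0$. There is an instance of public decision making, with $\max_j u_{ij}=1$ for all $i$, in which no basis maximizing $\sum_i\phi(u_i(\bc))$ is a trimmed $(\delta,\alpha)$-core outcome.
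\end{lemma}

\begin{proof}
Take an integer $k>4(1+\delta+\alpha)$, two groups $X$ and $Y$ of $k$ agents each, and $x,y\in(0,1]$. For $t\in[k]$, issue $t$ has two alternatives: $a_t$ is worth $1$ to the $t$th agent of $X$, and $b_t$ is worth $y$ to everyone in $Y$. Another issue has a single alternative, worth $x$ to everyone in $X$ and $y$ to everyone in $Y$. A last issue awards a prize of value $1$ to one agent of $Y$. All other utilities are zero.

Switching from $b_t$ to $a_t$ gains $\phi(x+1)-\phi(x)$, and loses at most
\[
k\cdot\max\big\{\phi((k+1)y)-\phi(y),\ \ \phi(1+(k+1)y)-\phi(1+y)\big\}.
\]
If $\phi$ is unbounded below, take $y=1$ and $x$ small. Otherwise take $x=1$ and $y$ small; the loss then tends to zero, because $\phi$ has finite right limits at $0$ and $1$. In both cases the gain exceeds the loss, so every maximizer chooses all the $a_t$.

The $k-1$ agents of $Y$ without the prize have share $s\ge1/4$ and utility $y$. Switching to all the $b_t$ gives each of them a scaled trimmed utility of at least $(k/4-\alpha)y>(1+\delta)y$.
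\end{proof}

\subsection{A Fractional Solution with Caps}\label{sec:frac}

We work with personalized prices instead, as in a Lindahl equilibrium. Each agent gets her own unit $\tau$, which depends on the solution. For $\tau>0$, let $g_i^\tau\in[0,1]^W$ be the vector with entries $\min(1,u_{ij}/\tau)$. Let $g_i^0$ be the indicator of $\{j:u_{ij}>0\}$.

\begin{lemma}\label{lem:frac}
Given $B\subseteq N$, $\Lambda\ge1$ and $\gamma\in(0,1)$, one can compute $x\in\PP$, and a cap $\tau_i\ge0$ and prices $p_i\in\R^W_{\ge0}$ for each $i\in B$, such that:
\begin{enumerate}[(a)]
\item $\sum_{i\in B}p_i\cdot y\le(1+\gamma)|B|$ for all $y\in\PP$.
\item If $\tau_i>0$, then $g_i^{\tau_i}\cdot x=\Lambda$. If $\Lambda\ge m$, then all caps are zero.
\item If $y\in\R^W_{\ge0}$ and $\beta>0$ satisfy $u_i^{[4\beta\Lambda]}(y)>\beta\Lambda\tau_i$, then $p_i\cdot y\ge\beta$.
\end{enumerate}
The algorithm is deterministic, and polynomial in the input size and $1/\gamma$.
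\end{lemma}

\begin{proof}
Assume $B\ne\emptyset$. For $z\in\PP$, the function $\tau\mapsto g_i^\tau\cdot z$ is continuous and nonincreasing on $[0,\infty)$, and tends to zero. Let $\tau_i(z,\lambda)$ be the least $\tau\ge0$ at which it is at most $\lambda$. If this $\tau$ is positive, the value there equals $\lambda$.

We use the online conditional gradient algorithm (\cite{HK}; see~\cite[Chapter~7]{Hazan}). It is deterministic and solves one linear optimization problem over $\PP$ per round. Against any sequence of $T$ reward vectors in $[0,1]^W$, its regret is $O(mT^{3/4})$. When it plays $x^t\in\PP$, we set
\[
\tau_i^t=\tau_i(x^t,2\Lambda),\qquad p_i^t=\frac{g_i^{\tau_i^t}}{2\Lambda},
\]
and return the reward vector $\frac1{|B|}\sum_{i\in B}p_i^t$. Each round earns at most $1$, and after $T=O((m/\gamma)^4)$ rounds the average regret is at most $\gamma$. Let $x$ and $p_i$ be the averages of the $x^t$ and the $p_i^t$, and let $\tau_i=\tau_i(x,\Lambda)$. This gives (a) and (b).

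For (c), we drop the index $i$ and show that in every round
\begin{equation}\label{eq:tangent}
p^t\cdot y\ \ge\ \beta\Big(2-\frac{g^\tau\cdot x^t}{\Lambda}\Big).
\end{equation}
Averaging~\eqref{eq:tangent} proves (c), because $g^\tau\cdot x\le\Lambda$.

If $\tau^t>\tau$, then $g^\tau\cdot x^t>2\Lambda$, and the right side is negative. If $y$ has mass at least $4\beta\Lambda$ on $\{j:u_j>\tau^t\}$, then the left side is at least $2\beta$. In the remaining case, $\tau^t\le\tau$ and trimming may remove all of that mass. Hence
\[
\sum_{j:\,u_j\le\tau^t}u_jy_j\ \ge\ u^{[4\beta\Lambda]}(y)\ >\ \beta\Lambda\tau .
\]
In particular $\tau^t>0$. With $r=2\tau^t/\tau$, this gives $p^t\cdot y\ge\beta/r$. Also $g^\tau\ge(\tau^t/\tau)\,g^{\tau^t}$, so $g^\tau\cdot x^t\ge r\Lambda$. Now~\eqref{eq:tangent} follows from $1/r\ge2-r$.
\end{proof}

\subsection{Rounding}

We use two theorems of Chekuri, Vondr\'ak, and Zenklusen. Each rounds a point $x\in\PP$ to a random $\bc\in\F$ in polynomial time, with a tail bound for every $g\in[0,1]^W$ and $\epsilon\in[0,1]$. Write $\mu=\E[g\cdot\bc]$.
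\begin{itemize}
\item For a matroid, $\E[\bc]=x$ and $\Pr[g\cdot\bc\le(1-\epsilon)\mu]\le e^{-\epsilon^2\mu/2}$~\cite{CVZ10}.
\item For matchings or two matroids, and any fixed $\gamma\in(0,1/2)$, we have $\E[\bc]=(1-\gamma)x$ and $\Pr[g\cdot\bc\le(1-\epsilon)\mu]\le e^{-\gamma\epsilon^2\mu/20}$~\cite{CVZ11}.
\end{itemize}
Set $\kappa=\gamma^2/4$ for a matroid and $\kappa=\gamma^3/40$ otherwise. Taking $\epsilon=\gamma$ gives, in all three settings,
\begin{equation}\label{eq:round}
\Pr\big[g\cdot\bc<(1-2\gamma)\,g\cdot x\big]\le e^{-\kappa\,g\cdot x}.
\end{equation}

\section{Merging Adaptive Proposals}\label{sec:merge}

\subsection{Result and Proof Idea}

If $\Lambda$ is a large constant, rounding the solution of Lemma~\ref{lem:frac} serves all but a small fraction of the agents. We would like to compute a second solution for the unlucky ones, add a small sample of it to the outcome, and repeat. In a committee, one leaves a few seats empty for this purpose. Under our constraints it matters \emph{where} the room is, since an unlucky agent may care only about issues that are already decided.

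We can make room by deleting a random part of the earlier choices, but two demands conflict. The deletions must be known when the unlucky agents are listed, or their victims will be missed. They must also be independent of that list, or the room may be useless to the agents on it.

We resolve this with two lists, in a way that resembles cross-fitting in statistics~\cite{DML}. Solutions are placed at the nodes of a binary tree. Each child learns of all deletions from its parent, \emph{except those made for its own subtree}. Thus every deletion is known to at least one child, and no node learns about the room made for it. The difficulty is that different branches also compete for room, and each chooses its solutions using information that must stay hidden from the other. This section shows that they can still be merged.

Let $q=1$ for a matroid and $q=2$ in the other two settings. A \emph{$p$-sample} is a random subset of $W$ that contains each element independently with probability $p$. Consider the binary tree on $[h]$ in which the parent of $w\ge2$ is $\lfloor w/2\rfloor$. Let $T_w$ be the subtree rooted at $w$. Fix $\theta_2,\dots,\theta_h\in(0,1)$.

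\begin{definition}
For each ordered pair of distinct nodes $v,w$, there is a \textbf{filter} $K_{vw}\subseteq W$, owned by $v$. For $v<w$, the \textbf{nominal distribution} of $K_{vw}$ is that of a $(1-\theta_w)^q$-sample, and the nominal distribution of $K_{wv}$ is that of a $\theta_w^q$-sample.

The \textbf{view} of the root is empty. If $w$ is a child of $v$, the view of $w$ consists of the view of $v$ and the filters $K_{vr}$ with $r\notin T_w$. A \textbf{strategy} for $w$ is a function that maps the values of the filters in its view to a proposal $\bc_w\in\F$.
\end{definition}

Informally, $K_{vw}$ is the set of elements that $v$ may keep after making room for $w$.

\begin{theorem}\label{thm:merge}
For each of the three types of constraints and any strategies, the filters have a joint distribution with the following properties.
\begin{enumerate}
\item With probability $1$, the union of the sets $Z_w=\bc_w\cap\bigcap_{v\ne w}K_{wv}$ belongs to $\F$.
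\item For every node $z$, the filters in the view of $z$ and the filters owned by $z$ are mutually independent, and have their nominal distributions.
\end{enumerate}
The distribution can be sampled in polynomial time with one call to each strategy.
\end{theorem}

\subsection{Two Proposals}

For a matroid, the following coupling is the merging step of swap rounding~\cite{CVZ10}.

\begin{lemma}\label{lem:two}
Let $H\cup I\in\F$, $H\cup J\in\F$, and $\theta\in(0,1)$. There is a coupling of a $(1-\theta)^q$-sample $X$ and a $\theta^q$-sample $Y$ such that $H\cup(I\cap X)\cup(J\cap Y)\in\F$ always holds. Given $X$, one can sample $Y$ in polynomial time.
\end{lemma}

\begin{proof}
First consider a matroid. Extend $H\cup I$ and $H\cup J$ to bases $A$ and $A'$. While $A\ne A'$, the symmetric exchange theorem~\cite{Brualdi} gives $e\in A\setminus A'$ and $f\in A'\setminus A$ such that $A-e+f$ and $A'-f+e$ are both bases. Make all these choices by a fixed rule.
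\begin{itemize}
\item If $e\in X$, leave $f$ out of $Y$, and replace $A'$ by $A'-f+e$.
\item If $e\notin X$, put $f$ in $Y$, and replace $A$ by $A-e+f$.
\end{itemize}
Either step removes $e$ and $f$ from the symmetric difference. At the end, put each undecided element in $Y$ independently with probability $\theta$.

Every step inspects a new coordinate of $X$. So each coordinate of $Y$ is chosen with probability $\theta$ given the earlier ones, and $Y$ is a $\theta$-sample. In terms of the initial bases, the final common basis contains $A\cap A'\supseteq H$, as well as $A\cap X$ and $A'\cap Y$. This proves the claim.

In the other two settings, there is a matroid on $W\times\{1,2\}$ in which $\bc\times\{1,2\}$ is independent exactly when $\bc\in\F$. For two matroids it is their direct sum. For matchings it is the partition matroid that allows one end of an edge at each vertex. Apply the matroid case to the doubled sets, and put $j$ in $X$ (or $Y$) when both of its copies are in the corresponding sample. To sample $Y$ given $X$, first draw the doubled version of $X$ from its conditional distribution.
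\end{proof}

\subsection{Algorithm}

First draw all filters $K_{vw}$ with $v<w$ independently from their nominal distributions. Then process the nodes $w=1,\dots,h$ in order. Each processed node has a \emph{holding}, which shrinks over time.
\begin{enumerate}
\item Compute $\bc_w$ from the view of $w$, and make it the holding of $w$. This is possible because all filters owned by smaller nodes have been drawn.
\item Node $w$ now \emph{meets} every $v<w$. It meets its proper ancestors first, in increasing order, and then the other nodes, in increasing order.
\item At the meeting $(v,w)$, let $I$ and $J$ be the holdings of $v$ and $w$. Let $H$ be the union of the holdings of the nodes that $w$ has already met. Apply Lemma~\ref{lem:two} with $\theta=\theta_w$, and draw $K_{wv}$ as $Y$ given $X=K_{vw}$. The holdings of $v$ and $w$ become $I\cap K_{vw}$ and $J\cap K_{wv}$.
\end{enumerate}
The final holding of $w$ is $Z_w$.

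\subsection{Analysis}

\paragraph{Feasibility.} Suppose that the union of all holdings is feasible before $w$ is processed. Since holdings only shrink, $H\cup I\in\F$ at each meeting $(v,w)$. At the first of these meetings, $H\cup J=\bc_w\in\F$. At each later one, $H\cup J\in\F$ is the conclusion of Lemma~\ref{lem:two} for the preceding meeting. So the lemma always applies, and after the last meeting the union of all holdings is again feasible. This proves the first part of Theorem~\ref{thm:merge}.

\paragraph{Independence.} An assignment $K$ of values to all the filters determines every proposal, and the triple $(H,I,J)$ of every meeting. Let $\Gamma_{vw}(X,Y\mid H,I,J)$ be the probability of the pair $(X,Y)$ under the coupling used at the meeting $(v,w)$. On triples that violate the hypothesis of Lemma~\ref{lem:two}, let it be the product of the two nominal distributions. By the chain rule,
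\begin{equation}\label{eq:product}
\Pr[K]=\prod_{v<w}\Gamma_{vw}\big(K_{vw},K_{wv}\mid H,I,J\big),
\end{equation}
where each factor uses the triple of its own meeting.

For every triple, both marginals of $\Gamma_{vw}$ are nominal. This gives a way to \emph{eliminate} a meeting. Suppose that one of its two filters affects neither its own triple nor the triple of any other remaining meeting. Summing~\eqref{eq:product} over that filter replaces the factor of the meeting by the nominal distribution of the other filter. We may sum over either filter, regardless of the order in which they were drawn.

To track the dependencies, let $\mathrm{Anc}(w)$ consist of $w$ and its ancestors. For $v<w$, define
\[
Q(v,w)=\begin{cases}\mathrm{Anc}(w)&\text{if }v\in\mathrm{Anc}(w),\\ \mathrm{Anc}(w)\cup[v]&\text{otherwise.}\end{cases}
\]
By the order of the meetings, the triple of $(v,w)$ is determined by the proposals of the nodes in $Q(v,w)$, and by the filters that these nodes applied to their holdings at earlier meetings. Recall also that a filter can affect only the proposals of proper descendants of its owner.

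Fix a node $z$, and let $\Pi=\mathrm{Anc}(z)$. We eliminate all meetings in two stages.

\medskip
\noindent\emph{Stage 1: nodes outside $\Pi$.} We take these nodes in decreasing order, and eliminate all remaining meetings of each. When we reach $r\notin\Pi$, the remaining meetings are those with both ends in $U=\Pi\cup[r]$. The set $U$ is closed under taking ancestors. It contains no proper descendant of $r$, since these are larger than $r$ and lie outside $\Pi$.

We claim that every remaining meeting $(v,w)$ has $Q(v,w)\subseteq U$, and that $r\in Q(v,w)$ only if $r\in\{v,w\}$. Indeed, $\mathrm{Anc}(w)$ is contained in $U$, and it contains $r$ only if $w=r$. If $v\notin\mathrm{Anc}(w)$, then $v$ and $w$ are not both in $\Pi$, which forces $v\le r$. So $[v]$ is contained in $U$, and it contains $r$ only if $v=r$.

By the claim, no proposal that enters a remaining triple depends on a filter owned by $r$. Such a filter can therefore affect a remaining triple only at a later meeting of $r$ itself. We can thus eliminate the remaining meetings of $r$ from last to first, each time summing over the filter owned by $r$.

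\medskip
\noindent\emph{Stage 2: nodes in $\Pi$.} Each remaining meeting $(v,w)$ has both ends in $\Pi$, and $Q(v,w)\subseteq\Pi$. The filter $K_{vw}$ is not in the view of any node of $\Pi$, because all nodes of $\Pi$ below $v$ lie under the same child of $v$ as $w$ does. So $K_{vw}$ affects a remaining triple only at a later meeting. We eliminate these meetings from last to first, each time summing over the filter $K_{vw}$ owned by the ancestor.

\medskip
What remains of~\eqref{eq:product} is the product of the nominal distributions of the filters that were not summed over. These include every $K_{vr}$ with $v\in\Pi$, unless $r$ is a node of $\Pi$ below $v$. In particular, they include the view of $z$ and the filters owned by $z$. This completes the proof of Theorem~\ref{thm:merge}.\qed

\section{Matroid and Matching Constraints}\label{sec:main}

We treat all three settings together, and prove a stronger statement in which prices certify the outcome.

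\begin{theorem}\label{thm:prices}
Fix $\delta\in(0,1]$. For each of the three types of constraints, with $\alpha$ as in Theorem~\ref{thm:matroid} or~\ref{thm:matching}, one can compute in expected polynomial time an outcome $\bc\in\F$ and prices $p_1,\dots,p_n\in\R^W_{\ge0}$ such that:
\begin{enumerate}
\item $\sum_{i\in N}p_i\cdot y\le n$ for every $y\in\PP$.
\item $p_i\cdot y>1$ for every agent $i$ and every $y\in\R^W_{\ge0}$ with $u_i^{[\alpha]}(y)>(1+\delta)u_i(\bc)$.
\end{enumerate}
\end{theorem}

\subsection{Algorithm}

Let $\gamma=1/\lceil20/\delta\rceil$, let $\kappa$ be as in~\eqref{eq:round}, and set
\[
L=\Big\lceil\frac{27}{\kappa}\ln\frac1\gamma\Big\rceil,\qquad\alpha=8L.
\]
This $\alpha$ has the order claimed in Theorems~\ref{thm:matroid} and~\ref{thm:matching}. We use the tree with $h=2m+1$ nodes. Nodes $1,\dots,m$ have two children each, and the others are leaves. For each node $v$, set
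\[
\theta_v=\gamma^v,\qquad\mu_v=\gamma^{qv(v-1)},\qquad L_v=\frac{v^2L}{\mu_v}.
\]
Here $\mu_v$ is the nominal probability that an element passes all the filters $K_{vr}$ with $r<v$. We have $L_1=L$. Since $v^2\le\gamma^{-2v}$, we also have $L_v\le\gamma^{-2v^2}L$.

Each node $v$ is responsible for a set $B_v$ of agents, starting with $B_1=N$. It acts as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:frac} to $B_v$ with $\Lambda=L_v$. This gives $x_v$, caps $\tau_{iv}$ and prices $p_{iv}$. Write $g_{iv}=g_i^{\tau_{iv}}$.
\item Round $x_v$ to a proposal $\bc_v$ as in~\eqref{eq:round}, using an independent random seed.
\item Let $A_v=\bc_v\cap\bigcap_{r<v}K_{vr}$. For each child $w$ of $v$, let $D_w$ consist of the elements of $A_v$ that are missing from some $K_{vr}$ with $r>v$ and $r\notin T_w$.
\item For each child $w$, let $B_w$ consist of the agents $i\in B_v$ with $\tau_{iv}>0$ for whom
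\begin{equation}\label{eq:unlucky}
g_{iv}\cdot A_v<(1-3\gamma)v^2L\qquad\text{or}\qquad g_{iv}\cdot D_w>2\gamma\;g_{iv}\cdot A_v.
\end{equation}
\end{enumerate}

By induction, $B_w$ is determined by the view of $w$ and the seeds of its proper ancestors. So once all seeds are fixed, these steps define strategies. We draw the seeds, and then draw the filters by Theorem~\ref{thm:merge}. We output the feasible outcome $\bc=\bigcup_vZ_v$ if
\begin{equation}\label{eq:accept}
\sum_{w\ge2}L_w|B_w|\le\gamma nL.
\end{equation}
Otherwise we start again. All parameters have polynomially many bits, so each trial takes polynomial time.

\subsection{Analysis}

\subsubsection{Every Agent Is Served}

\begin{lemma}\label{lem:served}
For every agent $i$, there is a node $v$ with $i\in B_v$ and $u_i(\bc)\ge(1-7\gamma)L\tau_{iv}$.
\end{lemma}

\begin{proof}
Let $v$ be the largest node with $i\in B_v$. If $\tau_{iv}=0$, there is nothing to prove. This includes the case of a leaf, where $L_v\ge m$.

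Otherwise $v$ has two children, and~\eqref{eq:unlucky} fails for both. Every $r>v$ lies outside at least one of $T_{2v}$ and $T_{2v+1}$, so $Z_v=A_v\setminus(D_{2v}\cup D_{2v+1})$. Hence
\[
u_i(\bc)\ \ge\ \tau_{iv}\;g_{iv}\cdot Z_v\ \ge\ \tau_{iv}(1-4\gamma)(1-3\gamma)v^2L\ \ge\ (1-7\gamma)L\tau_{iv}.\qedhere
\]
\end{proof}

\subsubsection{Few Agents Are Passed Down}

\begin{lemma}\label{lem:few}
Each trial satisfies~\eqref{eq:accept} with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $w$ be a child of $v$. By Theorem~\ref{thm:merge}, the view of $v$ and the filters owned by $v$ have the same product distribution for every value of the seeds. So these filters and the seeds are all mutually independent.

Condition on the view of $v$ and the seeds of its proper ancestors. This fixes $B_v$, $x_v$ and the caps. The seed of $v$ and the filters owned by $v$ remain independent, with unchanged distributions. Fix $i\in B_v$ with $\tau_{iv}>0$, and write $g=g_{iv}$, so that $g\cdot x_v=L_v$. We expose the remaining randomness in three steps.
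\begin{itemize}
\item By~\eqref{eq:round}, we have $g\cdot\bc_v\ge(1-2\gamma)L_v$, except with probability $e^{-\kappa L_v}$.
\item Given such a proposal, $A_v$ keeps each of its elements independently with probability $\mu_v$. So $g\cdot A_v$ has mean at least $(1-2\gamma)v^2L$. By the Chernoff bound, $g\cdot A_v\ge(1-3\gamma)v^2L$, except with probability $e^{-\gamma^2(1-2\gamma)v^2L/2}$.
\item Given such an $A_v$, each of its elements falls in $D_w$ independently, with probability at most $q\sum_{r\ge2}\gamma^r\le\gamma$. By the Chernoff bound, $g\cdot D_w\le2\gamma\,g\cdot A_v$, except with probability $e^{-\gamma(1-3\gamma)v^2L/3}$.
\end{itemize}
Since $\kappa\le\gamma^2/4$ and $\gamma\le1/20$, each exceptional probability is at most $e^{-\kappa v^2L}\le\gamma^{27v^2}$. As $w\le3v$, we get $\E|B_w|\le3\gamma^{3w^2}n$. Therefore
\[
\E\Big[\sum_{w\ge2}L_w|B_w|\Big]\ \le\ 3nL\sum_{w\ge2}\gamma^{w^2}\ \le\ 6\gamma^4nL\ \le\ \frac{\gamma nL}{2},
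\]
and Markov's inequality finishes the proof.
\end{proof}

\subsubsection{Prices and the Trimmed Core}

\begin{proof}[Proof of Theorem~\ref{thm:prices}]
By Lemma~\ref{lem:few}, the algorithm needs at most two trials in expectation. For each agent $i$, take the node $v$ of Lemma~\ref{lem:served}, and set
\[
p_i=\frac{L_v}{(1+\gamma)^2L}\;p_{iv}.
\]
For $y\in\PP$, Lemma~\ref{lem:frac}(a) and~\eqref{eq:accept} give
\[
\sum_{i\in N}p_i\cdot y\ \le\ \frac1{(1+\gamma)L}\sum_{v=1}^hL_v|B_v|\ \le\ n.
\]

For the second property, let $\beta_0=(1+\delta)(1-7\gamma)$. Since $20\gamma\le\delta\le1$, we have $(1+\gamma)^2<1+6\gamma\le\beta_0\le2$. Suppose that $u_i^{[\alpha]}(y)>(1+\delta)u_i(\bc)$, and put $\beta=\beta_0L/L_v$. Then $4\beta L_v\le\alpha$, so
\[
u_i^{[4\beta L_v]}(y)\ \ge\ u_i^{[\alpha]}(y)\ >\ \beta_0L\tau_{iv}\ =\ \beta L_v\tau_{iv}.
\]
Lemma~\ref{lem:frac}(c) gives $p_{iv}\cdot y\ge\beta$. Hence $p_i\cdot y\ge\beta_0/(1+\gamma)^2>1$.
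\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:matroid} and~\ref{thm:matching}]
Suppose that $S$ and $\bc'$ violate Definition~\ref{def:trim}, and let $y=s\,\bc'$. Every $i\in S$ has $u_i^{[\alpha]}(y)>(1+\delta)u_i(\bc)$. By Theorem~\ref{thm:prices},
\[
|S|<\sum_{i\in S}p_i\cdot y\le s\sum_{i\in N}p_i\cdot\bc'\le sn=|S|,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
Apply Theorem~\ref{thm:prices} with $\delta=1$, and let $C=\alpha+2$. Let $G\subseteq W$ satisfy $u_i(G)>u_i(\bc)$, and let $y$ be $C$ times the indicator of $G$. Removing mass $\alpha$ from $y$ leaves mass at least $2$ on each element of $G$. So $u_i^{[\alpha]}(y)\ge2u_i(G)>2u_i(\bc)$, and therefore $p_i\cdot G>1/C$. Adding this over disjoint subsets of $\bc'$ gives $d_i(\bc',\bc)\le C\,p_i\cdot\bc'$. Summing over the agents proves the theorem.
\end{proof}

Both properties in Theorem~\ref{thm:prices} survive a Pareto improvement of $\bc$. So if running time is ignored, the outcome in Theorems~\ref{thm:matroid}--\ref{thm:ordinal} can also be taken to be Pareto optimal.

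\paragraph{Lower Bound.} Because the trimmed core covers ranked ballots, it inherits their impossibility results.

\begin{lemma}\label{lem:lower}
For every $\delta\ge0$ and $0\le\alpha<2$, there is an instance with a uniform matroid that has no trimmed $(\delta,\alpha)$-core outcome.
\end{lemma}

\begin{proof}
Fix $\lambda\in(\alpha,2)$. Jiang et al.~\cite{JMW} give a ranked election and a size $k$ with the following property: for every committee of at most $k$ candidates, at least $\lambda n/k$ voters rank some common candidate above all of its members. Make $k$ copies of each candidate, and allow any $k$ elements to be chosen. Let a voter have utility $M^{-r}$ for each copy of her $r$th candidate.

Given an outcome $\bc$, take such a candidate $j$ and set $S$ of voters. Let $\bc'$ consist of the copies of $j$. Each $i\in S$ has $s\cdot u_i^{[\alpha/s]}(\bc')\ge(\lambda-\alpha)u_{ij}$, while $u_i(\bc)\le ku_{ij}/M$. For large enough $M$, this violates Definition~\ref{def:trim}.
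\end{proof}

\section{Conclusion}

Under matroid, matching, and two-matroid constraints, the additive error of the core need not be measured by an agent's best good. At the cost of a factor $1+\delta$, it can be charged to a few goods of the deviation itself. The guarantee is then meaningful at every scale of utility, including the extreme case of ranked ballots.

The main open question is whether matroids always admit a trimmed $(0,O(1))$-core outcome. Our method gives up a small part of the outcome to later nodes, so it cannot reach $\delta=0$, and Lemma~\ref{lem:welfare} rules out the objectives that reach it in~\cite{FMS}. We know of no lower bound on $\alpha$ that grows as $\delta\to0$. It would also be interesting to know whether the best constant in Theorem~\ref{thm:ordinal} is larger for general matroids than for committees.

\end{document}
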